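# The Minimax Regret for Reserve Prices in Second-Price Auctions With Symmetric Affiliated Bids

Claude

*Autonomous unpublished manuscript*

**Abstract**—A seller sets the reserve price in $T$ second-price auctions and observes only the revenue. Cesa-Bianchi, Gentile and Mansour obtained regret $\tilde O(\sqrt T)$ when the bids within an auction are i.i.d. We show that this rate cannot be extended to the standard model of dependent bids. Suppose the bid vectors are drawn, independently across auctions, from an unknown symmetric affiliated law on $[0,1]^m$. Then for every $m\ge2$, every algorithm has worst-case expected regret $\Omega(T^{3/5})$. The exponent is exact: an efficient algorithm achieves $O(T^{3/5}\log T)$ on this class, without knowing $m$ and without any smoothness assumption. If affiliation is dropped, mixtures of two i.i.d. laws already force regret $\Omega(T^{2/3})$.

**Index Terms**—Affiliation, auctions, lower bounds, online learning, total positivity.

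## I. INTRODUCTION

Suppose a dealer sells used cameras on an auction site that reports only the amount paid for each item. All bidders look at the same photographs, so a camera that appeals to one of them tends to appeal to the others. How much does this dependence slow the dealer's search for a good reserve price?

For i.i.d. bids, Cesa-Bianchi, Gentile and Mansour [5] gave an algorithm with regret $\tilde O(\sqrt T)$. This improves on the $\tilde O(T^{2/3})$ obtained by running a bandit algorithm on a grid of prices. Their starting point is that a low reserve reveals the second-highest bid. If the bids are i.i.d. and their number is known, the law of the second-highest bid determines the law of the highest one. Observations at one reserve therefore determine the expected revenue at every larger reserve.

The marginal bid distribution in [5] is arbitrary, so independence is the main assumption left to relax. The usual relaxation in auction theory is the symmetric *affiliated* model of Milgrom and Weber [11]. In that model the second-highest bid no longer determines the law of the highest. The expected revenue can also be discontinuous and have any number of local maxima. It is therefore not clear that anything better than the grid is possible.

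### A. Our Results

We determine the minimax regret for symmetric affiliated bids up to one logarithmic factor. In the following table the number $m\ge2$ of bidders is fixed, bids lie in $[0,1]$, auctions are i.i.d., and the seller sees only the revenue.

| Law of the bids in one auction | Minimax regret | Source |
|---|---|---|
| i.i.d., with $m$ known and optimal revenue bounded away from 0 | $\tilde\Theta(T^{1/2})$ | [5] |
| symmetric and affiliated | $\tilde\Theta(T^{3/5})$ | Theorems 1 and 2 |
| equal mixture of two i.i.d. laws | $\tilde\Theta(T^{2/3})$ | Theorem 3 and the grid algorithm |

The lower bound needs very little dependence. Let $T^{-1/2}\le\rho\le1$, and suppose that every event has probability within a factor $1\pm\rho$ of its probability under some i.i.d. law. Symmetric affiliated laws of this kind still force regret $\Omega(\rho^{1/5}T^{3/5})$. Thus the rate of [5] fails by a polynomial factor already at $\rho=T^{-0.49}$.

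The exponent has a geometric explanation. As the price $p$ varies, plot the probability that the highest bid reaches $p$ against the probability that the second-highest bid does. For i.i.d. bids this is a known curve. For symmetric affiliated bids it is unknown, but we prove that it is locally almost convex.

Locating a convex curve to accuracy $\epsilon$ takes about $\epsilon^{-1/2}$ points. Measuring one point takes about $\epsilon^{-2}$ auctions, each costing $\epsilon$ if the reserve is $\epsilon$-optimal. Balancing $\epsilon^{-3/2}$ against $\epsilon T$ gives $T^{3/5}$. The lower bound shows that affiliation leaves room to hide a gain of $\epsilon$ in any one of about $\epsilon^{-1/2}$ places on the curve.

### B. Related Work

The closest work is [5]. We borrow its stage structure and its idea of observing second-highest bids from the lowest surviving price. To our knowledge, the best previous bounds for symmetric affiliated bids were the $\Omega(\sqrt T)$ inherited from the i.i.d. case and the $\tilde O(T^{2/3})$ of the grid.

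Dependence does little harm under richer feedback. Regret $\tilde O(\sqrt T)$ is possible for arbitrary bids if the seller also sees the highest bid [4]. Jin, Lu and Xiao [7] give nearly tight sample complexity bounds for bounded correlated values when the bids are observed. Marla, Xu and Zhou [10] study offline learning from censored i.i.d. bids.

In econometrics, Athey and Haile [2] show that sale prices do not identify a law of dependent values. Quint [12] and Aradillas-López, Gandhi and Quint [1] bound the revenues and optimal reserves consistent with sale prices, under affiliation and weaker forms of positive dependence. These papers describe what passive observation leaves undetermined. We measure the cost of resolving it by experiment.

Our lower bounds plant a bump in a flat revenue function, as Kleinberg and Leighton [9] did for posted prices, and use the change of measure of [3]. Here the bump must also preserve affiliation and be nearly invisible in the second-highest bid.

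Approximating a convex curve by about $\epsilon^{-1/2}$ adaptively chosen chords is classical [13]. Chen, Jin, Lu and Zhang [6] obtain regret $\tilde O(T^{3/5})$ for posting one price to two independent buyers with monotone hazard rates, using a local almost-concavity of the revenue as a function of the price. Our revenue functions have no such property. The convexity we use relates two order statistics to each other.

## II. AFFILIATED BIDS

### A. Preliminaries

In each auction a vector $(B_1,\dots,B_m)\in[0,1]^m$, with $m\ge2$, is drawn from a fixed unknown law, independently of the past. Let $B^{(1)}\ge B^{(2)}$ be its two largest coordinates. Reserve $p\in[0,1]$ yields revenue
$$R(p)=p\,\mathbb 1\{B^{(1)}\ge p\}+(B^{(2)}-p)_+ .$$
Put $\mu(p)=\mathbb E[R(p)]$ and $\mu^*=\sup_p\mu(p)$. At time $t$ the seller chooses $p_t$, possibly at random, and observes only the resulting revenue. The regret is $\sum_{t=1}^T(\mu^*-\mu(p_t))$. We assume $T\ge2$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in our results are absolute, and all proofs are in the Appendix.

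Define
$$a(p)=\mathbb P(B^{(1)}\ge p),\qquad b(p)=\mathbb P(B^{(2)}\ge p),\qquad h(p)=a(p)-b(p).$$
Thus $h(p)$ is the probability that exactly one bid reaches $p$. For an interval $I=[p,q)$ write
$$a(I)=a(p)-a(q),\qquad b(I)=b(p)-b(q),$$
$$w(I)=a(I)+b(I),\qquad \gamma(I)=a(q)-b(p)=h(p)-a(I).$$
The first three quantities are additive over disjoint intervals. The last can only increase when $I$ shrinks.

**Fact 1:** *For every law of the bids, $\mu(p)=p\,a(p)+\int_p^1b(x)\,dx$. Moreover, for $p<q$,*
$$\mu(q)-\mu(p)\le(q-p)\,h(q)-p\,a([p,q))\le q-p. \tag{1}$$

A nonnegative function $f$ on a product of ordered sets is *log-supermodular* if $f(x)f(y)\le f(x\vee y)f(x\wedge y)$ for all $x,y$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Log-supermodularity is preserved by products and by nondecreasing substitutions in each variable. It is also preserved when some of the variables are integrated out against a product measure (Karlin and Rinott [8]).

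The bids are *symmetric* if their law is invariant under permutations of the bidders. They are *affiliated* if, for every partition of $[0,1]$ into finitely many intervals, the indices of the intervals containing $B_1,\dots,B_m$ have a log-supermodular joint mass function.

By the closure properties above, this definition includes every law with a log-supermodular density, which is the familiar form of affiliation [11]. It also allows atoms, includes all i.i.d. laws, and is preserved when one nondecreasing function is applied to every bid.

The upper bound uses symmetry and affiliation only through the next lemma. Neither inequality involves $m$.

**Lemma 1:** *Let the bids be symmetric and affiliated. All intervals below have the form $[p,q)\subseteq[0,1]$.*

*(i) Every interval $I$ satisfies $a(I)^2\le9\,b(I)$.*

*(ii) Let $\gamma(H)>0$, and let $I,J\subseteq H$ be disjoint, with $I$ to the left of $J$. Then*
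$$a(J)\,b(I)\le e^{w(H)/\gamma(H)}\,a(I)\,b(J).$$

Part (ii) says that the slope $a(I)/b(I)$ of the curve $p\mapsto(b(p),a(p))$ may fall abruptly as the price increases, but can rise only gradually. Without the exponential factor, $a$ would be a convex function of $b$. Part (i) controls the effect of errors in $b$ where the curve is steep.

### B. The Algorithm

The algorithm runs in stages and keeps a set of *active* prices. In each stage it first estimates $b$ at all active prices from a single reserve. It then measures $a$ at a few active prices and interpolates between them, linearly in $b$.

A stage has a batch size $n$. To *query* a price $p>0$ is to play it $n$ times and record the fraction $\hat a(p)$ of positive revenues. A price is queried at most once per stage, and later requests reuse the result. The quantities $\hat a(I),\hat b(I),\hat w(I),\hat\gamma(I)$ are formed from $\hat a$ and $\hat b$ by the formulas above.

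---

**Algorithm 1**

**Input:** horizon $T$ and confidence level $\delta\in(0,1)$.

Let $\ell=\ln(8T^3/\delta)$ and $A_0=\{1/T,2/T,\dots,1\}$.

**For stage** $i=0,1,\dots$, until $T$ auctions have been run, set $\epsilon=2^{-i}$, $\nu=\epsilon/4000$ and $n=\lceil2\ell/\nu^2\rceil$, and do the following.

- Play $\min A_i-1/T$ for $n$ auctions. For $p\in A_i$, let $\hat b(p)$ be the fraction of these revenues $R$ with $R\ge p$, and let $\hat e(p)$ be the average of $(R-p)_+$.
- For each $P\in\{1,\frac45,(\frac45)^2,\dots\}$ such that the *block* $A_i\cap(\frac45P,P]$ is nonempty, set $\tau=36\nu/P$. Query the smallest and largest prices $p,q$ of the block and call Fill$(p,q)$.
- Set $\tilde a(x)=\hat a(x)$ at the active prices to which Fill assigned no value. All of these have been queried.
- Set $\hat\mu(x)=x\,\tilde a(x)+\hat e(x)$ and $A_{i+1}=\{x\in A_i:\hat\mu(x)\ge\max_{A_i}\hat\mu-\epsilon/4\}$.

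**Procedure** Fill$(p,q)$, acting on the *cell* $I=[p,q)$:

1. If $(p,q)$ contains no active price, return.
2. If $\hat a(I)\le3\tau$, set $\tilde a(x)=\hat a(q)$ for all active $x\in(p,q)$ and return.
3. If $\hat b(I)=0$ or $(\hat w(I)+4\nu)^2>\tau(\hat\gamma(I)-2\nu)$, go to Step 5.
4. For active $x\in[p,q]$, let
$$\hat\theta(x)=\frac{\hat b([p,x))}{\hat b(I)},\qquad \hat c(x)=(1-\hat\theta(x))\,\hat a(p)+\hat\theta(x)\,\hat a(q).$$
Let $z$ be the largest such $x$ with $\hat\theta(x)\le1/2$, and let $z'$ be the next active price. Query both. If $\hat c(y)-\hat a(y)\le2\tau$ for both $y\in\{z,z'\}$, set $\tilde a(x)=\hat c(x)$ for all active $x\in(p,q)$ and return.
5. *Split* the cell: query a median $x$ of the active prices in $(p,q)$, then call Fill$(p,x)$ and Fill$(x,q)$.

---

Step 3 checks that the exponential factor in Lemma 1(ii) is negligible on the cell. Step 4 checks that the curve is close to its chord near the middle of the cell. The algorithm does not use $m$, and its running time is polynomial in $T$.

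### C. Regret Analysis

For the analysis, let the auctions continue past time $T$, so that every stage is completed. Let $\mathcal E$ be the event that, in each of the first $T$ stages, $|\hat a(p)-a(p)|\le\nu$ at every queried price, and
$$|\hat b(p)-b(p)|\le\nu,\qquad\Big|\hat e(p)-\int_p^1b\Big|\le\nu,\qquad|\hat b(I)-b(I)|\le\nu\sqrt{b(I)}+\nu^2 \tag{2}$$
for all active $p$ and all intervals $I$ with active endpoints. Let $p^\circ$ maximize $\mu$ over $A_0$.

**Lemma 2:** *Let the bids be symmetric and affiliated. Then $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, for every $i<T$, we have $p^\circ\in A_i$ and $\mu(x)\ge\mu(p^\circ)-2^{-i}$ for all $x\in A_i$.*

It remains to count the queries. Lemma 1(ii) is weak where $h$ is small, so it does not give a good bound along the whole curve. However, (1) shows that between two nearly optimal prices of one block, $a$ can change by little more than $h/4$. The algorithm therefore needs only a short piece of the curve in the regions where the lemma is weak.

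**Lemma 3:** *Let the bids be symmetric and affiliated. On $\mathcal E$, each stage with $\epsilon\ge1/T$ makes $O(\epsilon^{-1/2}\ln^{3/2}T)$ queries.*

**Theorem 1:** *For every $m\ge2$ and every symmetric affiliated law on $[0,1]^m$, with probability at least $1-\delta$ the regret of Algorithm 1 is*
$$O\big(T^{3/5}\ln(T/\delta)\big).$$

Taking $\delta=1/T$ gives expected regret $O(T^{3/5}\ln T)$.

### D. Lower Bounds

Call a law $\mathcal D$ on $[0,1]^m$ *$\rho$-close to i.i.d.* if some i.i.d. law $\mathcal D'$ satisfies $|\mathcal D(E)-\mathcal D'(E)|\le\rho\,\mathcal D'(E)$ for every event $E$.

**Theorem 2:** *Let $m\ge2$ and $T^{-1/2}\le\rho\le1$. For every algorithm, possibly randomized and depending on $m$, $\rho$ and $T$, there is a symmetric affiliated law on $[0,1]^m$, $\rho$-close to i.i.d., on which the expected regret is*
$$\Omega\big(\rho^{1/5}T^{3/5}\big).$$
*Under this law the bids are also i.i.d. conditionally on a common random variable.*

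With $\rho=1$, Theorems 1 and 2 place the minimax expected regret between $\Omega(T^{3/5})$ and $O(T^{3/5}\ln T)$, uniformly in $m$.

We first choose the dependence, as a law of *scores* $S_1,\dots,S_m\in[0,1]$. We then turn scores into bids by a monotone map that makes all reserves equally good under a reference law. The next lemma performs this second step. For an integer $K\ge4$, put $d=1/(4K)$ and partition $[\frac14,\frac12)$ into the intervals $J_j=[t_j,t_j+d)$, $j=1,\dots,K$.

**Lemma 4:** *Let $C\ge1$ and $\epsilon>0$. Consider score laws indexed by $j=0,\dots,K$. Under law $j$, let the highest and second-highest scores have distribution functions $F_j$ and $G_j$, with densities continuous on $(0,1)$. Assume the following.*

*(a) $F_0'>0$ and $G_0>F_0$ on $(0,1)$, and $F_0'/(G_0-F_0)\le C$ on $[\frac14,\frac34]$.*

*(b) For $j\ge1$, the functions $F_j$, $G_j-F_j$ and $G_j'$ are at least $1/C$ on $J_j$.*

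*(c) For $j\ge1$, we have $F_j=F_0$ and $G_j=G_0$ outside $J_j$. On $J_j$ we have $|F_j-F_0|\le C\epsilon$ and $|G_j'-G_0'|\le C\epsilon$. Finally, $F_j(s_j)\le F_0(s_j)-\epsilon$ for some $s_j\in J_j$.*

*Let $K_0=\max\{80C^3,Ce^{C/2}\}$, and suppose $K\ge K_0\max\{1,\epsilon^2T\}$. Then there is a nondecreasing $\pi:[0,1]\to[0,1]$ such that, with bids $B_i=\pi(S_i)$, every algorithm has expected regret at least $e^{-C/2}\epsilon T/4$ under one of the laws $1,\dots,K$.*

To prove Theorem 2, we reweight i.i.d. scores by a function $\psi$ of their maximum. The result is affiliated whenever $\psi$ is nonincreasing. If $\psi$ has slope $-\rho$, monotonicity leaves room for a perturbation of height about $\rho d$ on an interval of length $d$. This moves the sale probability by about $\rho d^2$.

## III. BIDS WITHOUT AFFILIATION

Theorem 1 needs both of its hypotheses. If symmetry is dropped, one bidder may have an arbitrary distribution while the others always bid zero. Such bids are affiliated, and the problem becomes posted pricing, for which the construction of [9] gives regret $\Omega(T^{2/3})$.

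The next result concerns symmetric bids. It shows that affiliation cannot be replaced by conditional independence, even when the hidden state takes only two values.

**Theorem 3:** *Let $m\ge2$, and fix any algorithm, possibly randomized.*

*(i) There is an equal mixture of two i.i.d. laws on $[0,1]^m$ on which its expected regret is $\Omega(T^{2/3})$.*

*(ii) For $T^{-1/2}\le\rho\le1$, there is a symmetric law on $[0,1]^m$, $\rho$-close to i.i.d., on which its expected regret is $\Omega(\rho^{1/3}T^{2/3})$.*

The exponent in part (i) is exact. The grid algorithm described in [5] uses only the inequality $\mu(q)-\mu(p)\le q-p$, which holds for every law.

## IV. CONCLUSIONS AND DISCUSSION

Under revenue feedback, i.i.d. bids, symmetric affiliated bids and general symmetric bids have three different regret exponents: $1/2$, $3/5$ and $2/3$. The rate of [5] does not survive affiliation. Its use of second-highest bids remains valuable, however, because they supply the coordinate in which the sale probability is almost convex.

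We leave three questions open. The first is whether the factor $\ln T$ between our bounds can be removed. The second is whether the dependence on $\rho$ in Theorem 2 is tight, since we prove no upper bound that improves as $\rho$ decreases. The third concerns a random number of affiliated bidders, which Lemma 1 does not cover.

## APPENDIX: MAIN PROOFS

*Proof of Fact 1:* The formula for $\mu$ follows by taking expectations in the definition of $R(p)$. Since $b$ is nonincreasing,
$$\mu(q)-\mu(p)\le q\,a(q)-p\,a(p)-(q-p)\,b(q),$$
and the right-hand side equals the middle expression in (1). $\square$

*Proof of Lemma 1:* Partition $[0,1]$ into left-closed intervals by cutting at all endpoints that appear in the statement. Replace each bid by the index of its interval plus an independent uniform variable on $[0,1)$. The new vector has a bounded, symmetric, log-supermodular density $f$ on $\mathbb R^m$. All quantities in the statement keep their values when each endpoint is replaced by the corresponding integer. So we may assume that the bids have such a density.

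Define
$$g_x(u,v)=\int f(u,v,z_3,\dots,z_m)\,\mathbb 1\{z_3,\dots,z_m\le x\}\,dz,$$
with $g_x=f$ when $m=2$. The indicator is that of a sublattice, so it is log-supermodular in $(x,z)$. Hence $g_x(u,v)$ is log-supermodular in $(x,u,v)$. It is also symmetric in $(u,v)$.

A set in place of $u$ or $v$ will denote integration over that set. For points or intervals, write $X\le X'$ if no element of $X$ exceeds an element of $X'$. Integrating the log-supermodular inequality gives, for $X\le X'$, $Y\le Y'$ and $x\le x'$,
$$g_x(X,Y')\,g_x(X',Y)\le g_x(X,Y)\,g_x(X',Y'), \tag{3}$$
$$g_x(x,Y')\,g_{x'}(x',Y)\le g_x(x,Y)\,g_{x'}(x',Y'). \tag{4}$$

(i) Let $I=[p,q)$ and $L=(-\infty,p)$. By (3) and symmetry,
$$g_p(I,L)^2\le g_p(L,L)\,g_p(I,I)\le g_p(I,I).$$
The probability that two bids lie in $I$ and the rest in $L$ is $\binom m2g_p(I,I)$, and this is at most $b(I)$. Therefore
$$\mathbb P(B^{(1)}\in I,\ B^{(2)}<p)=m\,g_p(I,L)\le\sqrt{\tfrac{2m}{m-1}\,b(I)}\le2\sqrt{b(I)}.$$
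If $B^{(1)}\in I$ and $B^{(2)}\ge p$, then $B^{(2)}\in I$. Thus $a(I)\le2\sqrt{b(I)}+b(I)\le3\sqrt{b(I)}$.

(ii) The densities of $B^{(1)}$ and $B^{(2)}$ are
$$f_1(x)=m\,g_x\big(x,(-\infty,x)\big),\qquad f_2(x)=m(m-1)\,g_x\big(x,[x,\infty)\big).$$
Fix $x<x'$ in $H$. Put $L=(-\infty,x)$, $M=[x,x')$, $U=[x',\infty)$ and $\gamma=\gamma(H)$. Then
$$\begin{aligned}
m\,g_x(U,L)&=\mathbb P(B^{(1)}\ge x',\,B^{(2)}<x)\ge a(x')-b(x)\ge\gamma,\\
m\,g_x(L,M)&=\mathbb P(B^{(1)}\in M,\,B^{(2)}<x)\le a(H),\\
m\,g_x(U,M)&\le m(m-1)\,g_x(U,M)\le\mathbb P(B^{(2)}\in M)\le b(H).
\end{aligned}$$
Two instances of (3) are
$$g_x(x,M)\,g_x(U,L)\le g_x(x,L)\,g_x(U,M),\qquad g_x(L,U)\,g_x(x,M)\le g_x(L,M)\,g_x(x,U).$$
With the three preceding bounds and $1+t\le e^t$, these give
$$g_x(x,L\cup M)\le e^{b(H)/\gamma}g_x(x,L),\qquad g_x(x,M\cup U)\le e^{a(H)/\gamma}g_x(x,U).$$
Apply the second of these inequalities, then (4), then the first:
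$$\begin{aligned}
g_{x'}(x',L\cup M)\,g_x(x,M\cup U)
&\le e^{a(H)/\gamma}\,g_{x'}(x',L\cup M)\,g_x(x,U)\\
&\le e^{a(H)/\gamma}\,g_x(x,L\cup M)\,g_{x'}(x',U)\\
&\le e^{w(H)/\gamma}\,g_x(x,L)\,g_{x'}(x',U).
\end{aligned}$$
That is, $f_1(x')f_2(x)\le e^{w(H)/\gamma}f_1(x)f_2(x')$. Integrate over $x\in I$ and $x'\in J$. $\square$

*Proof of Lemma 2:* If the reserve is below $p$, then $R\ge p$ exactly when $B^{(2)}\ge p$, and $(R-p)_+=(B^{(2)}-p)_+$. So, given the history before its batch, each estimate in the definition of $\mathcal E$ is an unbiased average of $n$ i.i.d. variables in $[0,1]$.

Each required inequality fails with probability at most $2e^{-\ell}$. This follows from Bernstein's inequality for the last one in (2), and from Hoeffding's inequality for the others. There are at most $T(T^2+3T)\le4T^3$ inequalities, so $\mathbb P(\mathcal E)\ge1-\delta$.

Assume $\mathcal E$, and fix a stage and a block. Note that $\nu\le\tau/36$. We show that
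$$|\tilde a(x)-a(x)|\le13\tau\quad\text{for every $x$ in the block.} \tag{5}$$
This is immediate when $\tilde a(x)=\hat a(x)$. If $\tilde a(x)$ is assigned in Step 2, the error is at most $a(I)+\nu\le3\tau+3\nu$.

Consider any cell $I=[p,q)$ that reaches Step 3. It has $a(I)\ge2\tau$, so Lemma 1(i) gives $\sqrt{b(I)}\ge a(I)/3\ge24\nu$. By (2), the error of $\hat b$ on any subinterval with active endpoints is at most $2\nu\sqrt{b(I)}$. In particular $\hat b(I)>0$. For $x\in[p,q]$ define
$$\theta(x)=\frac{b([p,x))}{b(I)},\qquad c(x)=(1-\theta(x))\,a(p)+\theta(x)\,a(q),\qquad D(x)=c(x)-a(x).$$
For active $x$ we have $\hat\theta(x)\in[0,1]$ and
$$b(I)\big(\hat\theta(x)-\theta(x)\big)=\big(\hat b([p,x))-b([p,x))\big)-\hat\theta(x)\big(\hat b(I)-b(I)\big).$$
It follows that
$$|\hat\theta(x)-\theta(x)|\le\frac{4\nu}{\sqrt{b(I)}}\le\frac{12\nu}{a(I)}\le\frac16,\qquad|\hat c(x)-c(x)|\le13\nu. \tag{6}$$
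At a queried price $y\in[p,q]$, therefore,
$$|\hat c(y)-\hat a(y)-D(y)|\le14\nu\le\tau. \tag{7}$$

Now suppose the call returns in Step 4. The test in Step 3 guarantees $0<w(I)^2\le\tau\gamma(I)$. Take $p\le u\le y\le v\le q$ with $b([u,v))>0$. Put $I'=[u,y)$, $I''=[y,v)$ and $\lambda=b(I')/b([u,v))$. Since $c$ is an affine function of $b$,
$$D(y)-(1-\lambda)D(u)-\lambda D(v)=\frac{a(I')b(I'')-a(I'')b(I')}{b([u,v))}. \tag{8}$$
By Lemma 1(ii) with $H=I$, and because $1-e^{-t}\le t$, the numerator is at least $-a(I'')b(I')\,w(I)/\gamma(I)$. The right-hand side of (8) is thus at least $-w(I)^2/\gamma(I)\ge-\tau$. Hence
$$D(y)\ge(1-\lambda)D(u)+\lambda D(v)-\tau. \tag{9}$$

We have $D(p)=D(q)=0$, so (9) gives $D\ge-\tau$ on $[p,q]$. By (7), both $D(z)$ and $D(z')$ are at most $3\tau$. By (6), $\theta(z)\le2/3$ and $\theta(z')\ge1/3$. Every active $x\in(p,q)$ falls under one of two cases.

- If $x\le z$, use (9) with $(u,y,v)=(x,z,q)$. Here $1-\lambda\ge1/3$.
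- If $x\ge z'$, use (9) with $(u,y,v)=(p,z',x)$. Here $\lambda\ge1/3$.

In both cases $D(x)\le12\tau$. Together with (6), this proves (5).

By (5), $|\hat\mu(x)-\mu(x)|\le13\tau P+\nu=469\nu\le\epsilon/8$ on $A_i$. The remaining claims hold for $i=0$. If they hold for $i$, then $p^\circ$ survives the stage, and every survivor $x$ satisfies $\mu(x)\ge\mu(p^\circ)-\epsilon/4-2\epsilon/8=\mu(p^\circ)-\epsilon/2$. $\square$

*Proof of Lemma 3:* Fix a block. If $\tau\ge1/3$, no cell is split, so assume $\tau<1/3$.

For prices $p<q$ in the block, Lemma 2 gives $\mu(q)-\mu(p)\ge-\epsilon$. We also have $(q-p)/p\le1/4$ and $\epsilon/p\le5\epsilon/(4P)\le140\tau$. By (1),
$$a([p,q))\le h(q)/4+140\tau. \tag{10}$$

Every split cell $I$ has $w(I)\ge a(I)\ge2\tau\ge72\nu$. Call it *wide* if it was rejected in Step 3. In that case $(w(I)+8\nu)^2>\tau(\gamma(I)-4\nu)$, which implies
$$2w(I)^2>\tau\gamma(I). \tag{11}$$
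Otherwise call it *bent*. By (7), a bent cell has an interior point $y$ with $D(y)\ge\tau$.

Let $\Lambda=10+\ln(9/\tau^2)$. We claim that any family of disjoint split cells in the block has $O(\sqrt{\Lambda/\tau})$ members. To prove this, group the cells $[p,q)$ by the value of $h(q)$.

First take the cells with $h(q)\le1120\tau$. Apply (10) from the left end of the first to the right end of the last. Their values $a(I)$ sum to at most $420\tau$, so there are at most 210 of them.

Divide the remaining cells into groups with $h(q)\in(\eta/2,\eta]$, where $\eta\in\{1,\frac12,\frac14,\dots\}$ and $\eta>1120\tau$. Fix a group with at least two cells. Let $q_-$ and $q_+$ be its smallest and largest right endpoints, and put $H=[q_-,q_+)$. All cells of the group except the first lie in $H$. By (10),
$$a(H)\le\frac{3\eta}8,\qquad\gamma(H)=h(q_-)-a(H)\ge\frac\eta8,\qquad w(H)=2a(H)+h(q_+)-h(q_-)\le\frac{5\eta}4.$$
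Every subinterval of $H$ also has $\gamma\ge\eta/8$. By (11), each wide cell in $H$ has $w(I)>\sqrt{\tau\eta}/4$. So there are at most $5\sqrt{\eta/\tau}$ of them.

Let $I_1,\dots,I_N$ be the bent cells of the group that lie in $H$, from left to right. Cut $I_j$ at its point $y_j$ into a left part $I_j'$ and a right part $I_j''$. The identity (8), with $u,v$ the endpoints of $I_j$, gives
$$\tau\le\frac{a(I_j')b(I_j'')-a(I_j'')b(I_j')}{b(I_j)}. \tag{12}$$
Hence $a(I_j')\ge\tau$ and $b(I_j'')>0$, and Lemma 1(i) gives $b(I_j')\ge a(I_j')^2/9$. The slopes
$$\sigma_j'=\frac{a(I_j')}{b(I_j')},\qquad\sigma_j''=\frac{a(I_j'')}{b(I_j'')}$$
are therefore well defined, and $\tau\le\sigma_j'\le9/\tau$. Moreover, (12) implies $\tau\le a(I_j)(1-\sigma_j''/\sigma_j')$, so
$$\sigma_j''\le\sigma_j'\,e^{-\tau/a(I_j)}.$$
Lemma 1(ii), applied within $H_j=[y_j,y_{j+1})$, gives
$$\sigma_{j+1}'\le\sigma_j''\,e^{8w(H_j)/\eta}.$$
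The $H_j$ are disjoint subintervals of $H$, so $\sum_j8w(H_j)/\eta\le10$. Chaining the last two displays, we get
$$\sum_{j<N}\frac{\tau}{a(I_j)}\le10+\ln\frac{\sigma_1'}{\sigma_N'}\le\Lambda .$$
Since $\sum_ja(I_j)\le\eta$, the Cauchy–Schwarz inequality gives $N\le1+\sqrt{\Lambda\eta/\tau}$. The group thus has $O(\sqrt{\Lambda\eta/\tau})$ cells. Summing over $\eta$ proves the claim.

Cells at the same depth of the recursion are disjoint. The depth is $O(\ln T)$ because cells are split at medians. Each split creates two calls, and each call makes at most three queries. As $\Lambda=O(\ln T)$, a block needs $O(1+\tau^{-1/2}\ln^{3/2}T)$ queries. There are $O(\ln T)$ nonempty blocks, and the values $\tau^{-1/2}=\sqrt{P/(36\nu)}$ sum over blocks to $O(\epsilon^{-1/2})$. $\square$

*Proof of Theorem 1:* By (1), rounding a price $p\ge1/T$ down to $A_0$ loses at most $1/T$. For $p<1/T$ we have $R(p)\le\max\{p,B^{(2)}\}\le R(1/T)+1/T$. Hence $\mu(p^\circ)\ge\mu^*-1/T$.

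Assume $\mathcal E$. By Lemma 2 and (1), every auction of a stage with parameter $\epsilon$ has regret at most $\epsilon+2/T$. By Lemma 3, a stage with $\epsilon\ge1/T$ lasts $O(\ell^{5/2}\epsilon^{-5/2})$ auctions. So for any $\bar\epsilon\ge1/T$ the regret is at most
$$2+\bar\epsilon\,T+\sum_{i:\,2^{-i}>\bar\epsilon}O\big(\ell^{5/2}2^{3i/2}\big)=2+\bar\epsilon\,T+O\big(\ell^{5/2}\bar\epsilon^{-3/2}\big).$$
Take $\bar\epsilon=\ell\,T^{-2/5}$. $\square$

*Proof of Lemma 4:* Define
$$\pi(s)=\exp\Big(-\int_s^{3/4}\frac{F_0'(t)}{G_0(t)-F_0(t)}\,dt\Big)\qquad\text{for }0<s\le\tfrac34 .$$
Extend $\pi$ continuously to $0$, and put $\pi=1$ on $[\frac34,1]$. By (a), $\pi$ is strictly increasing on $[0,\frac34]$, and $\pi(\frac14)\ge\pi_0:=e^{-C/2}$.

Let $s(p)=\min\{s:\pi(s)\ge p\}$. This is a continuous function of $p$, and a bid reaches $p$ exactly when its score reaches $s(p)$. The expected revenue under law $j$ is therefore
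$$\mu_j(p)=p\big(1-F_j(s(p))\big)+\int_p^1\big(1-G_j(s(x))\big)\,dx .$$
The function $\mu_0$ is continuous, and it is constant on $[0,\pi(0)]$. For $0<s<\frac34$,
$$\frac{d}{ds}\mu_0(\pi(s))=\pi'(s)\big(G_0(s)-F_0(s)\big)-\pi(s)F_0'(s)=0 .$$
Thus $\mu_0$ equals a constant $v$ on all of $[0,1]$.

Fix $j\ge1$. By (c), $|G_j-G_0|\le C\epsilon d$. Hence $\mu_j(\pi(s_j))\ge v+\pi_0\epsilon-C\epsilon d$, while $\mu_j(p)\le v+C\epsilon d$ whenever $s(p)\notin J_j$. Since $K\ge C/\pi_0$, every reserve with $s(p)\notin J_j$ has regret at least $\pi_0\epsilon/2$ under law $j$.

Next we bound the information in one auction with reserve $p$. Write $s=s(p)$. Reveal to the seller whether zero, one, or at least two scores reach $s$. In the last case reveal the second-highest score as well. The revenue is a function of this observation, and the function does not depend on $j$.

Under law $j$ the observation has two atoms, of masses $F_j(s)$ and $G_j(s)-F_j(s)$, and density $G_j'$ on $[s,1]$. Put $\Delta_F=F_j-F_0$ and $\Delta_G=G_j-G_0$. Relative entropy is at most the $\chi^2$ divergence. So the relative entropy of the observation under law $0$ with respect to law $j$ is at most
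$$\frac{\Delta_F(s)^2}{F_j(s)}+\frac{(\Delta_G(s)-\Delta_F(s))^2}{G_j(s)-F_j(s)}+\int_{J_j}\frac{(\Delta_G')^2}{G_j'}\le5C^3\epsilon^2\Big(\mathbb 1\{s\in J_j\}+\frac1K\Big),$$
where terms with zero numerator are zero.

Let $N_j$ count the auctions with $s(p_t)\in J_j$. Some $j\ge1$ has $\mathbb E_0[N_j]\le T/K$. For this $j$, the chain rule bounds the relative entropy of the whole interaction by $10C^3\epsilon^2T/K\le1/8$. Pinsker's inequality then gives $\mathbb E_j[N_j]\le T/K+T/4\le T/2$. The expected regret under law $j$ is at least $(\pi_0\epsilon/2)(T/2)$. $\square$

For the remaining proofs, fix a smooth function $\varphi$ supported in $(0,1)$, with $\varphi(\frac12)=0$ and $\varphi'(\frac12)=c_0>0$. Scale it so that $\varphi$ and its first three derivatives are bounded by $1$ in absolute value.

*Proof of Theorem 2 and Theorem 3(ii):* Let $\psi$ be a continuous probability density on $[0,1]$. Give $(V_1,\dots,V_m)$ the density $\psi(\max_iv_i^m)$ on $[0,1]^m$, and set $S_i=V_i^m$. This density integrates to one, because $\max_iv_i^m$ is uniform under Lebesgue measure.

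Put $\kappa=1-1/m\in[\frac12,1)$. The distribution functions $F,G$ of the two highest scores satisfy $F'=\psi$ and
$$G(s)-F(s)=m\,s^\kappa\int_{s^{1/m}}^1\psi(v^m)\,dv=s^\kappa\int_s^1\psi(t)\,t^{-\kappa}\,dt. \tag{13}$$
Differentiating gives $G'(s)=\kappa\,(G(s)-F(s))/s$. If $\frac14\le\psi\le2$, it follows that
$$F'\le2,\qquad F(s)\ge\frac s4,\qquad G(s)-F(s)\ge\frac{s(1-s)}4,\qquad G'(s)\ge\frac{1-s}8. \tag{14}$$

Take $r=3$ for Theorem 2 and $r=2$ for Theorem 3(ii). Define
$$\psi_0(s)=1+\rho\big(\tfrac12-s\big),\qquad\zeta_j(s)=\rho\,d^{\,r}\varphi\Big(\frac{s-t_j}d\Big),\qquad\psi_j=\psi_0+(\kappa\zeta_j-s\zeta_j')' .$$
Each $\psi_j$ integrates to one. Recall that $d\le1/16$ and that $s\le1/2$ on $J_j$.

When $r=3$,
$$|\psi_j'-\psi_0'|=|(\kappa-2)\zeta_j''-s\zeta_j'''|\le\tfrac32\rho d+\tfrac12\rho\le\rho .$$
So $\psi_j$ is nonincreasing, from $1+\rho/2$ to $1-\rho/2$. Let $f(v)=\psi_j(\max_iv_i^m)$. If $\max_iu_i\le\max_iv_i$, then $f(u\vee v)=f(v)$ and $f(u\wedge v)\ge f(u)$. Thus $f$ is log-supermodular, and the bids $\pi(V_i^m)$ are affiliated for every nondecreasing $\pi$. Also, a nonincreasing function of $\max_iv_i$ is a mixture of indicators of cubes $[0,\vartheta]^m$. The bids are therefore i.i.d. given $\vartheta$.

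When $r=2$,
$$|\psi_j-\psi_0|=|(\kappa-1)\zeta_j'-s\zeta_j''|\le\tfrac12\rho d+\tfrac12\rho\le\tfrac34\rho,$$
and $1\le\psi_0\le1+\rho/4$ on $J_j$.

In both cases $|\psi_j-1|\le\rho$ and $\frac14\le\psi_j\le2$. The bids are thus symmetric and $\rho$-close to i.i.d. By (14), conditions (a) and (b) of Lemma 4 hold with an absolute constant.

To check (c), note that $(\psi_j-\psi_0)(t)\,t^{-\kappa}=-(t^{1-\kappa}\zeta_j'(t))'$. By (13), the perturbation adds $s\zeta_j'(s)$ to $G-F$. Hence
$$F_j-F_0=\kappa\zeta_j-s\zeta_j',\qquad G_j-G_0=\kappa\zeta_j .$$
Both differences vanish outside $J_j$. Both $|F_j-F_0|$ and $|G_j'-G_0'|$ are at most $\rho d^{\,r-1}$. At the midpoint of $J_j$ we have $F_j-F_0\le-\epsilon$, where $\epsilon=c_0\rho d^{\,r-1}/4$. So (c) also holds with an absolute constant.

Choose $K=\lceil K_0(\rho^2T)^{1/(2r-1)}\rceil$. Since $\rho^2T\ge1$, we have $K\ge K_0$. Since $\epsilon\le\rho K^{1-r}$ and $K^{2r-1}\ge K_0\rho^2T$, we also have $K\ge K_0\epsilon^2T$. Lemma 4 gives expected regret
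$$\Omega(\epsilon T)=\Omega\big(\rho^{1/(2r-1)}\,T^{r/(2r-1)}\big).$$
This is $\Omega(\rho^{1/5}T^{3/5})$ for $r=3$ and $\Omega(\rho^{1/3}T^{2/3})$ for $r=2$. $\square$

*Proof of Theorem 3(i):* As in [5], let $\beta(x)=m\,x^{1-1/m}-(m-1)x$. If the maximum of $m$ i.i.d. scores has distribution function $x(s)$, then the second-highest has distribution function $\beta(x(s))$. We have $\beta'(x)=(m-1)(x^{-1/m}-1)$. For all $m\ge2$ and $x\in(0,1)$,
$$\tfrac12\ln\tfrac1x\le\beta'(x)\le\tfrac1x,\qquad\beta''(x)\le-\tfrac12,\qquad\beta(x)-x\ge x\ln\tfrac1x. \tag{15}$$
In particular $\frac18\le\beta'\le32$ on $[\frac1{32},\frac34]$.

In each auction a fair coin selects $k\in\{1,2\}$, and the scores are then i.i.d. with distribution function $x_k(s)^{1/m}$. Thus $F=(x_1+x_2)/2$ and $G=(\beta(x_1)+\beta(x_2))/2$. For law $0$ take $x_1(s)=s$ and $x_2(s)=s^2$. For law $j$, put $\zeta_j(s)=\frac d{32}\varphi((s-t_j)/d)$ and define $x_1,x_2$ by
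$$\beta(x_1(s))=\beta(s)-\zeta_j(s),\qquad\beta(x_2(s))=\beta(s^2)+\zeta_j(s).$$
On $J_j$, the derivatives of $\beta(s)$ and $\beta(s^2)$ are at least $1/16$, whereas $|\zeta_j'|\le1/32$. So $x_1$ and $x_2$ remain distribution functions. Each moves by at most $1/64$ and, on $J_j$, stays in $[\frac1{32},\frac34]$. By construction $G_j=G_0$. Conditions (a) and (b) of Lemma 4 now follow from (15), with an absolute constant.

For $s\in J_j$,
$$F_j(s)-F_0(s)=\frac12\int_0^{\zeta_j(s)}\Big[(\beta^{-1})'\big(\beta(s^2)+t\big)-(\beta^{-1})'\big(\beta(s)-t\big)\Big]dt .$$
The integrand equals $1/\beta'(x)-1/\beta'(x')$, where $|x-s^2|\le1/64$ and $|x'-s|\le1/64$. Since $s-s^2\ge3/16$, we have $x'-x\ge1/8$. By (15), the integrand therefore lies in $[-8,-2^{-14}]$. Condition (c) follows with $\epsilon=2^{-20}d\max\varphi$ and an absolute constant $C$.

Take $K=\lceil K_0T^{1/3}\rceil$. Since $\epsilon\le1/K$, Lemma 4 applies and gives expected regret $\Omega(\epsilon T)=\Omega(T^{2/3})$. $\square$
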